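# Sharp limits of epidemic prediction when the population structure is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits on epidemic prediction are usually derived for a given model with a few unknown parameters. This article determines the limit when the model itself is unknown. We consider all deterministic multitype Kermack–McKendrick outbreaks with constant parameters that emerge from a vanishingly small seed at a growth rate of at most $\delta\le2$ per day. Daily case counts are Poisson, and at least $n$ cases are expected to date. We prove that the minimax relative error for the expected cumulative count $h$ days ahead is $e^{-\mathcal I}$, up to a fixed power of $2+\mathcal I$, where
$$\mathcal I=\frac2\delta\int_0^{\min\{\delta\log n/(2\pi),\ \pi/2\}}\arcsin\big(e^{-\delta h}\cos\vartheta\big)\,d\vartheta .$$
The result is uniform in $n$, $\delta$ and $h$. It is attained by one forecast that needs only $\delta$ and the data. The lower bound already holds for SIR epidemics in large populations with known transmission and recovery rates, complete reporting, and an unknown, unrestricted distribution of susceptibility. The worst-case prediction horizon is therefore $\delta^{-1}\log\min\{\log n,\pi^2/\delta\}+O(1/\delta)$, which stays bounded as $n\to\infty$.

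**Keywords:** SIR model, epidemic prediction, heterogeneity, minimax risk, Bernstein functions, hypothesis testing

## 1 Introduction

The Susceptible-Infectious-Recovered (SIR) model [1] follows the susceptible and infectious fractions of a population through the equations
$$\frac{ds}{dt}=-\beta is,\qquad \frac{di}{dt}=\beta is-\gamma i. \tag{1}$$
An outbreak first grows at rate $\delta=\beta-\gamma$ and slows as susceptible people are used up. Models used in practice add age groups, regions, latent periods, differences in susceptibility and delays in reporting. For a new pathogen, little is known about which of these features matter.

Even (1) is hard to fit early in an outbreak. Melikechi et al. [2] use approximate perturbation bounds and hypothesis tests to explain why noisy counts determine $\delta$ well and the pair $(\beta,\gamma)$ poorly. They propose carrying such an analysis over to a wide range of models. Baek et al. [3] prove that unbiased estimation of the effective population size $N$ in a stochastic SIR model needs at least of order $N^{2/3}$ observations, which take about two thirds of the time to the peak to accumulate. Related difficulties are documented in [4–6].

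Each of these studies fixes a parametric family, and this leaves the forecaster's question open in both directions. Parameters that cannot be identified may have little effect on the next few weeks. On the other hand, a model that fits the past perfectly may be wrong about the future. We would like to know how far ahead, and how accurately, case counts can be predicted when no particular model is trusted.

The goal of this article is to answer that question for deterministic multitype Kermack–McKendrick models with constant parameters, started from a vanishingly small seed and observed through daily Poisson counts. Suppose the initial growth rate is at most $\delta\le2$ and at least $n$ cases are expected to date. Theorem 1 shows that the best worst-case relative error $h$ days ahead is $e^{-\mathcal I}(2+\mathcal I)^{O(1)}$, with
$$\mathcal I=\frac2\delta\int_0^{\delta L_*/\pi}\arcsin\big(e^{-\delta h}\cos\vartheta\big)\,d\vartheta,\qquad L_*=\min\Big\{\frac{\log n}{2},\frac{\pi^2}{2\delta}\Big\}. \tag{2}$$
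The number of groups and parameters does not appear. Uniformly accurate prediction is possible up to the lead time
$$h_*=\delta^{-1}\log L_* \tag{3}$$
and no further, give or take a bounded number of doubling times.

Several ingredients come from earlier work. Barbour and Reinert [7] showed that epidemic curves are Laplace transforms in the variable $e^{\delta t}$. Brown and Grabovsky [8] showed that a Laplace transform known on all of $[0,1]$ to relative precision $\epsilon$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. Their exponent is the limit of (2) as $\delta\log n\to0$. See [9, 10] for other results on noisy analytic continuation. Extrapolation by a factor of order $\log n$ is also the limit in the unseen species problem [11]. Our use of Blaschke products follows the theory of optimal recovery [12]. The density of their zeros is, after a change of variable, Rakhmanov's constrained equilibrium measure [13].

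To our knowledge, two things are new. The first is the law (2), which accounts for counting noise and discrete reporting together and holds uniformly in the lead time. The second is the realization of its worst case by nonlinear SIR dynamics with prescribed $\beta$ and $\gamma$.

## 2 Statistical model

Divide the population into any finite number of groups, of sizes $N_j>0$. Write the susceptible fraction of group $j$ as $s_j=e^{-\Lambda_j}$. The multitype Kermack–McKendrick equations are
$$\Lambda_j(t)=\sum_l\int_{(0,\infty)}\big(1-e^{-\Lambda_l(t-a)}\big)A_{jl}(da),\qquad t\in\mathbb R. \tag{4}$$
The nonnegative measure $A_{jl}$ describes transmission from group $l$ to group $j$ at infection age $a$. Multigroup SIR models have $A_{jl}(da)=\beta_{jl}e^{-\gamma a}da$. Other choices give SEIR models and arbitrary generation intervals.

An *outbreak with growth rate* $\delta_0>0$ is a finite nondecreasing solution of (4) such that every $e^{-\delta_0t}\Lambda_j(t)$ has a limit $v_j\in(0,\infty)$ as $t\to-\infty$. This is the usual large-population description of an epidemic started by a few cases [7].

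The expected number of cases reported by time $t$ is
$$C(t)=\sum_jN_j\int_{[0,\infty)}\big(1-s_j(t-a)\big)\pi_j(da). \tag{5}$$
The subprobability measures $\pi_j$, not all zero, encode reporting probabilities and delays. Reporting is *complete* if every $\pi_j$ is the unit mass at $0$. Let $\mathcal C_\delta$ be the set of all curves (5) produced by outbreaks with growth rate at most $\delta$.

For the lower bound we use a much smaller class, the SIR model with variable susceptibility [14]:
$$\frac{ds_j}{dt}=-\beta x_jis_j,\qquad \frac{di}{dt}=\beta i\sum_jw_jx_js_j-\gamma i. \tag{6}$$
Here $N=\sum_jN_j$, $w_j=N_j/N$, $x_j>0$ and $\sum_jw_jx_j=1$. As in (1), the growth rate is $\beta-\gamma$ and the reproductive number is $\beta/\gamma$. Let $\mathcal V_{\beta,\gamma}\subset\mathcal C_{\beta-\gamma}$ be the set of curves of such outbreaks under complete reporting.

Take today to be day $0$. The data are independent daily counts
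$$Y_t\sim\operatorname{Poisson}(\Delta_t),\qquad \Delta_t=C(t)-C(t-1),\qquad t=0,-1,-2,\dots \tag{7}$$
Almost surely only finitely many are nonzero. The *prediction problem* is to estimate $C(h)$ from these data. We use the relative error
$$\ell(a,a')=\frac{|a-a'|}{a+a'}=\tanh\Big(\frac12\Big|\log\frac a{a'}\Big|\Big),$$
which is a metric on $(0,\infty)$. The minimax risk of a class $\mathcal F$ of curves is
$$\mathcal R(\mathcal F)=\inf_{\widehat C}\ \sup_{C\in\mathcal F,\ C(0)\ge n}\mathbb E\,\ell\big(\widehat C(h),C(h)\big).$$

The analysis has two steps. We first bound how far apart two curves can be on day $h$ if they were close on all past days. We then construct two SIR epidemics that nearly attain this bound and that no test can separate.

## 3 Results

Throughout, $0<\delta\le2$, $n\ge2$ and $h\ge1$. The letter $K$ denotes a positive absolute constant that may change between appearances. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Table 1 collects the notation.

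| Notation | Description |
|---|---|
| $C(t)$ | Expected cumulative number of reported cases |
| $\mathcal C_\delta$ | Curves of all outbreaks with growth rate at most $\delta$ |
| $\mathcal V_{\beta,\gamma}$ | Curves of the variable susceptibility model (6) |
| $\mathcal B_\delta$ | Bernstein functions of $e^{\delta t}$ |
| $L_0=\frac12\log n$ | Logarithmic precision allowed by counting noise |
| $\bar L=\pi^2/(2\delta)$ | Largest logarithmic precision that daily data can exploit |
| $L_*=\min\{L_0,\bar L\}$ | Effective precision |
| $\mathcal I$, $h_*$ | Error exponent (2) and horizon (3) |

*Table 1. Notation.*

### 3.1 Perturbation bound for epidemic trajectories

In this article a *Bernstein function* is a function of the form
$$\varphi(z)=az+\int_{(0,\infty)}(1-e^{-xz})\,\mu(dx),\qquad a\ge0,\quad\mu\ge0,\quad\int\min(1,x)\,\mu(dx)<\infty. \tag{8}$$
These are the functions with $\varphi(0+)=0$ and a completely monotone derivative. They are closed under composition, and under mixtures and pointwise limits that are finite and vanish at $0+$ [15, Chapter 3]. Let $\mathcal B_\delta$ be the set of curves $t\mapsto\varphi(e^{\delta t})$ with $\varphi$ a nonzero Bernstein function.

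**Proposition 1.** *(a) $\mathcal C_\delta\subset\mathcal B_\delta$.*

*(b) For every $\gamma>0$, each curve in $\mathcal B_\delta$ is a pointwise limit of curves of multigroup SIR outbreaks with recovery rate $\gamma$, growth rate $\delta$ and complete reporting.*

Part (a) is essentially the representation in [7]. Appendix A gives a direct proof in the generality we need. The proposition replaces all the unknown features of (4) and (5) by the pair $(a,\mu)$, on which the curve depends linearly.

For $L\ge0$ define
$$I(L)=\frac2\delta\int_0^{\delta\min\{L,\bar L\}/\pi}\arcsin\big(e^{-\delta h}\cos\vartheta\big)\,d\vartheta,$$
so that $\mathcal I=I(L_0)=I(L_*)$. The inequalities $x\le\arcsin x\le\pi x/2$ give
$$\frac4{\pi^2}Le^{-\delta h}\le I(L)\le Le^{-\delta h},\qquad0\le L\le\bar L. \tag{9}$$

**Proposition 2.** *Let $C_0,C_1\in\mathcal B_\delta$ satisfy $|C_0(t)-C_1(t)|\le\epsilon\,C_0(0)$ for all integers $t\le0$. Then for every $L\in[2,\bar L]$,*
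$$\ell\big(C_0(h),C_1(h)\big)\le\big(2+I(L)\big)^Ke^{-I(L)}\big(1+\epsilon L^Ke^L\big). \tag{10}$$

The proof is in Appendix C. The bound involves no linearization and no noise model, and it applies both before and after the peak.

It also suggests a forecast. Let $S_t=\sum_{u\le t}Y_u$, and choose $\widehat C\in\mathcal B_\delta$ so that
$$\sup_{t\le0}|\widehat C(t)-S_t|\le1+\inf_{\widetilde C\in\mathcal B_\delta}\ \sup_{t\le0}|\widetilde C(t)-S_t|, \tag{11}$$
where $t$ ranges over integers. Choosing from a fixed countable dense subset makes $\widehat C$ measurable. The minimization is an infinite-dimensional linear program in $(a,\mu)$. It does not depend on $n$ or $h$, and it estimates no transmission or reporting parameter.

### 3.2 Hypothesis testing for the prediction problem

Following [2], we measure what the data can reveal by a test between two simple hypotheses,
$$H_0:C=C_0\quad\text{vs.}\quad H_1:C=C_1 .$$
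Call $C_0$ and $C_1$ *indistinguishable* if, for every test based on (7), the type I and type II error rates sum to at least $0.99$.

**Proposition 3.** *Let $\gamma>0$ and $\beta=\gamma+\delta$. There are two outbreaks of model (6) with the same population size $N$ and the same seed size $\lim_{t\to-\infty}e^{-\delta t}i(t)$ whose curves $C_0,C_1\in\mathcal V_{\beta,\gamma}$ are indistinguishable, have $C_0(0),C_1(0)\in[n,3n]$, and satisfy*
$$\ell\big(C_0(h),C_1(h)\big)\ge(2+\mathcal I)^{-K}e^{-\mathcal I}.$$
*The common size $N$ and the two susceptibility distributions depend on $n,\delta,\gamma,h$.*

The proof is in Appendix D. Its main difficulty is feedback: changing the susceptibilities changes the force of infection on everyone. We prescribe the difference between the two curves exactly, and then prove that the susceptibility distribution needed to produce it is nonnegative.

Propositions 2 and 3 match, which gives the main result.

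**Theorem 1.** *There is an absolute constant $K$ such that, under the observation model (7), for all $0<\delta\le2$, $\gamma>0$, $\beta=\gamma+\delta$, $n\ge2$ and $h\ge1$,*
$$(2+\mathcal I)^{-K}e^{-\mathcal I}\ \le\ \mathcal R(\mathcal V_{\beta,\gamma})\ \le\ \mathcal R(\mathcal C_\delta)\ \le\ \mathcal R(\mathcal B_\delta)\ \le\ (2+\mathcal I)^Ke^{-\mathcal I}.$$
*The forecast (11) attains the upper bound for all $n$ and $h$ simultaneously.*

Once susceptibility is allowed to vary, the remaining unknowns therefore cost almost nothing. A forecaster who is told $\beta$, $\gamma$, $N$, the seed size and the reporting process has the same worst-case exponent as one who knows only an upper bound on the growth rate.

By (9), $\frac4{\pi^2}e^{\delta(h_*-h)}\le\mathcal I\le e^{\delta(h_*-h)}$. This locates the horizon.

**Corollary 1.** *Along any sequence of parameters allowed in Theorem 1, each of the three risks tends to zero if and only if $\delta(h_*-h)\to+\infty$.*

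Past the horizon, Theorem 1 says only that the relative error is bounded away from zero. For general multigroup models much more is true.

**Theorem 2.** *For all $0<\delta\le2$, $\gamma>0$, $n\ge2$ and $h\ge1$, there are two completely reported multigroup SIR outbreaks with growth rate $\delta$ and recovery rate $\gamma$ whose curves are indistinguishable, have $C_0(0),C_1(0)\in[n,3n]$, and satisfy*
$$C_0(h)\le Kne^{\delta h_*},\qquad C_1(h)\ge K^{-1}ne^{\delta h}.$$

The proof is in Appendix E. Every curve in $\mathcal B_\delta$ satisfies $C(h)\le e^{\delta h}C(0)$, by concavity of $\varphi$. So an epidemic that levels off at the horizon can look the same today as one that stays within a constant factor of the fastest possible growth.

### 3.3 Simple illustration: Implications of Theorem 1

The exponent (2) interpolates between two regimes.

*Case 1. Frequent reporting.* Let $n\to\infty$ and $\delta\log n\to0$, with $\delta h>0$ fixed. Then
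$$\mathcal R=n^{-\frac1\pi\arcsin(e^{-\delta h})+o(1)}.$$
Today's expected count can be estimated at rate $n^{-1/2}$. One doubling time ahead the rate is $n^{-1/6}$, and two doubling times ahead it is about $n^{-0.08}$.

*Case 2. Abundant cases.* If $n\ge e^{\pi^2/\delta}$, then $\mathcal I$ no longer depends on $n$. The error has reached a positive floor set by the reporting interval.

In every regime, squaring $n$ adds at most one doubling time to $h_*$. Table 2 evaluates $h_*$ at $(\beta,\gamma)=(0.21,0.07)$, the running example of [2], whose doubling time is about five days. For weekly reports the time unit is one week, so $\delta=0.98$ and Case 2 begins at about $24{,}000$ cases.

| | $n=10^3$ | $n=10^5$ | $n=10^7$ | $n\to\infty$ |
|---|---|---|---|---|
| Daily reports | 8.9 | 12.5 | 14.9 | 25.4 |
| Weekly reports | 8.9 | 11.5 | 11.5 | 11.5 |

*Table 2. The value of $h_*$ in days. The horizon for a given error tolerance is determined only up to a bounded number of doubling times, so the entries show how slowly it moves and are not calibrated forecast ranges.*

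## 4 Discussion

In the models considered here, identifiability and predictability are different questions. Arbitrarily many unidentifiable parameters do not prevent accurate forecasts well inside the horizon. Exact knowledge of $\beta$ and $\gamma$ does not permit uniformly accurate forecasts beyond it. A guarantee at longer range must use other data or restrict the heterogeneity of the population.

The results have three limitations. First, they concern the worst case. Proposition 3 uses a large population with strongly skewed susceptibility, and Theorem 2 uses models in which a group with a negligible share of the cases drives transmission. Prior bounds on heterogeneity may lengthen the horizon. Second, we have not optimized $K$, and the polynomial factors matter when $\mathcal I$ is small. Third, the upper bound assumes constant parameters, a vanishingly small seed and independent Poisson noise. It does not cover behavioral change, transients from large seeds, or randomness in transmission. The lower bounds remain valid for any larger class of curves observed through (7). Whether (2) also governs fully stochastic epidemics is an open question.

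## Appendix A Proof of Proposition 1

**(a)** Consider an outbreak with growth rate $\delta_0\le\delta$. As $t\to-\infty$, the quantity $e^{-\delta_0(t-a)}(1-e^{-\Lambda_l(t-a)})$ tends to $v_l$ uniformly in $a>0$. Dividing (4) by $e^{\delta_0t}$ and passing to the limit shows that
$$p_j(l,da)=v_j^{-1}v_le^{-\delta_0a}A_{jl}(da)$$
is a probability distribution in $(l,a)$ for each $j$.

Put $\Lambda_j^{(0)}(t)=v_je^{\delta_0t}$, and obtain $\Lambda^{(r+1)}$ by inserting $\Lambda^{(r)}$ into the right side of (4). By induction, $\Lambda_j^{(r)}$ is a Bernstein function of $z=e^{\delta_0t}$ and is at most $v_jz$. Set
$$d_r(j,t)=\frac{|\Lambda_j^{(r)}(t)-\Lambda_j(t)|}{v_je^{\delta_0t}}.$$
Since $1-e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
$$d_{r+1}(j,t)\le\sum_l\int d_r(l,t-a)\,p_j(l,da).$$
Hence $d_r(j,t)\le\mathbb E\,d_0(J_r,t-T_r)$, where $(J_r,T_r)$ is the Markov random walk started at $(j,0)$ with step laws $p$. There are finitely many step laws and all steps are positive, so $T_r\to\infty$ almost surely. The function $d_0$ is bounded on $(-\infty,t]$ and tends to $0$ at $-\infty$. Thus $d_r\to0$, and each $\Lambda_j$ is a Bernstein function of $e^{\delta_0t}$.

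The same then holds for $1-s_j$ and for $C$. Composing with the Bernstein function $z^{\delta_0/\delta}$ gives $C\in\mathcal B_\delta$.

**(b)** Every Bernstein function is a locally uniform limit of finite sums $\sum_{j=1}^mN_j(1-e^{-x_jz})$, so it suffices to approximate such a sum locally uniformly. Add a group $0$ of any fixed size, with $x_0=\kappa$. Let $A_{j0}(da)=x_j\kappa^{-1}(\gamma+\delta)e^{-\gamma a}da$, and let $A_{jl}=0$ for $l\ne0$. Then $\Lambda_j=x_jy_\kappa$ is an outbreak, where
$$y_\kappa'=(\gamma+\delta)\frac{1-e^{-\kappa y_\kappa}}{\kappa}-\gamma y_\kappa,\qquad y_\kappa(t)\sim e^{\delta t}\ \text{ as }t\to-\infty .$$
By scaling, $y_\kappa(t)=\kappa^{-1}y_1(t+\delta^{-1}\log\kappa)$, which tends to $e^{\delta t}$ locally uniformly as $\kappa\to0$. The contribution of group $0$ to $C$ tends to $0$, and the other groups give the required sum. ∎

## Appendix B Choice of interpolation days

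The function $I$ is concave and nondecreasing, with $I(0)=0$ and $I(L)\le L$. So $|I(L')-I(L)|\le|L'-L|\,I(L)/L$ for $L>0$ and $L'\ge0$. Because $x^{-1}\log(2+x)$ decreases,
$$|L'-L|\le A\log(2+L)\quad\Longrightarrow\quad|I(L')-I(L)|\le A\log\big(2+I(L)\big). \tag{12}$$

For a set $\mathcal K$ of nonnegative integers define
$$b(t)=\prod_{k\in\mathcal K}\tanh\frac{\delta(t+k)}2=\prod_{k\in\mathcal K}\frac{e^{\delta t}-e^{-\delta k}}{e^{\delta t}+e^{-\delta k}}.$$
The upper and lower bounds both rest on the following choice of $\mathcal K$.

**Lemma 1.** *For each $L\in[2,\bar L]$ there is a set $\mathcal K$ such that the following hold for all $h\ge1$.*

1. *$\sum_{k\in\mathcal K}e^{-\delta k}\le5L$, and $\delta(h+k)\ge L^{-2}$ for all $k\in\mathcal K$.*
2. *$|\log b(h)+I(L)|\le K\log(2+I(L))$.*
3. *$\prod_{l\in\mathcal K\setminus\{k\}}\tanh(\delta|k-l|/2)\ge L^{-K}e^{-L}$ for all $k\in\mathcal K$.*
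4. *$|b(t)|+\delta^{-1}|b(t)-b(t-1)|\le L^Ke^{-L}$ for all integers $t\le0$. If $L=\bar L$, the left side is zero.*

**Proof.** *Step 1: a continuous density.* Let $\theta=\delta L/\pi\le\pi/2$ and $G(u)=\log\coth(|u|/2)$. For $u>0$ put
$$\sigma(u)=\frac2\pi\arcsin\min\Big\{1,\frac{\sin\theta}{\sqrt{1-e^{-2u}}}\Big\},\qquad\nu(du)=\frac{\sigma(u)}\delta\,du,\qquad V(w)=\int G(w-u)\,\nu(du).$$
We claim that for all real $w$,
$$V(w)=\frac2\delta\int_0^\theta\arcsin\min\{1,e^w\cos\vartheta\}\,d\vartheta. \tag{13}$$
Differentiation in $\theta$ shows that
$$\sigma(u)=\frac2\pi\int_0^\theta\frac{\cos\vartheta\ \mathbf 1\{e^{-u}<\cos\vartheta\}}{\sqrt{\cos^2\vartheta-e^{-2u}}}\,d\vartheta.$$
Exchange the integrals, substitute $e^{-u}=s\cos\vartheta$, and write $\xi=e^w\cos\vartheta$. Then (13) reduces to
$$\int_0^1\log\Big|\frac{1+\xi s}{1-\xi s}\Big|\frac{ds}{s\sqrt{1-s^2}}=\pi\arcsin\min\{1,\xi\}.$$
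For $\xi\le1$ this follows by integrating the power series. Without the modulus, the integral continues analytically to $\operatorname{Im}\xi>0$ and equals $\pi\arcsin\xi$ there. Taking real parts and letting $\xi$ approach $(1,\infty)$ gives the remaining case.

By (13), $V$ is nondecreasing, and
$$V\le L,\qquad V(w)=L\ \text{ if }\sigma(w)<1,\qquad V(0)=L-\frac{\delta L^2}{\pi^2},\qquad V(-\delta h)=I(L). \tag{14}$$
The density $\sigma$ is nonincreasing and at most $1$, and $\sigma(u)/\delta\le L/(2\sqrt u)$ for $u\le1$. Thus an interval of length $d\le1$ has $\nu$-mass at most $L\sqrt d$.

*Step 2: rounding to days.* Let $\tau=L^{-2}$, and define $u_1<u_2<\cdots$ by $\nu((0,u_j])=j$. Then $u_{j+1}-u_j\ge u_1\ge\max\{\delta,\tau\}$. Let $\mathcal K$ consist of the integers $\lceil u_j/\delta\rceil$, together with $0$ if $\delta\ge\tau$.

The points of $\delta\mathcal K$ are at least $\tau/2$ apart, and at distance at least $\tau$ from $-\delta h$. The number of them in $[0,u]$ differs from $\nu((0,u])$ by at most $2$. So a unit interval contains at most $L+4\le3L$ of them, which proves part 1. Integration by parts also gives
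$$\Big|\sum_{k\in\mathcal K}f(\delta k)-\int f\,d\nu\Big|\le2\int_0^\infty|f'| \tag{15}$$
for Lipschitz functions $f$ that decay exponentially together with their derivatives.

Let $\widetilde G=\min\{G,G(\tau/2)\}$. For $|u|<\tau/2$ we have $G(u)-\widetilde G(u)\le\log(\tau/(2|u|))$. Hence
$$0\le\int(G-\widetilde G)(w-u)\,\nu(du)\le\int_0^\infty L\sqrt{\tau e^{-s}}\,ds=2 .$$
The total variation of $\widetilde G$ is $2G(\tau/2)\lesssim\log L$. So (15) yields
$$\Big|\sum_{k\in\mathcal K}\widetilde G(w-\delta k)-V(w)\Big|\lesssim\log L\qquad\text{for all real }w. \tag{16}$$

*Step 3: the remaining claims.* Part 3 follows from (16), the separation of the points, and $V\le L$.

For part 2, suppose first that $\delta h\le1$. Then $I(L)\gtrsim L$ by (9), and (16) at $w=-\delta h$ gives the claim. If $\delta h>1$, apply (15) to $f(u)=G(\delta h+u)$, whose total variation is at most $G(1)$.

For part 4, suppose first that $\delta\ge\tau$. If $k\ge0$ is not in $\mathcal K$, then $k\ge1$ and $\nu((\delta(k-1),\delta k])<1$. This forces $\sigma(\delta k)<1$, so $V(\delta k)=L$. Since $G\ge\widetilde G$, (16) gives $|b(-k)|\le L^Ke^{-L}$. The same bound is trivial for $k\in\mathcal K$. The claim follows because $\delta^{-1}\le L^2$.

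If $\delta<\tau$, then $V\ge L-1$ on $[0,\infty)$ by (14). For every real $t\le0$, the product $b(t)$ is then at most $L^Ke^{-L}$ in modulus, even with any one factor removed. The product rule gives
$$\delta^{-1}|b'(t)|\le L^Ke^{-L}\sum_{k\in\mathcal K}\operatorname{sech}^2\frac{\delta(t+k)}2\lesssim L^{K+1}e^{-L},$$
which suffices. Finally, if $L=\bar L$ then $\sigma\equiv1$ and $\delta\ge\tau$, so $\mathcal K$ contains every nonnegative integer. ∎

## Appendix C Proof of Proposition 2 and the upper bound

**Proof of Proposition 2.** Write $C_0(t)=\varphi_0(e^{\delta t})$, $C_1(t)=\varphi_1(e^{\delta t})$, $Z=e^{\delta h}$ and $z_k=e^{-\delta k}$. For $\operatorname{Re}z>0$,
$$|1-e^{-xz}|\le\min\{2,x|z|\}\le4\,\frac{|z+Z|}Z\,(1-e^{-xZ}).$$
By (8), the function
$$F(z)=\frac Z{z+Z}\cdot\frac{\varphi_0(z)-\varphi_1(z)}{\varphi_0(Z)+\varphi_1(Z)}$$
is therefore holomorphic and bounded by $4$ on the right half-plane. Moreover $|F(z_k)|\le\epsilon$ and $2|F(Z)|=\ell(C_0(h),C_1(h))$.

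Take $\mathcal K$ from Lemma 1 and a finite subset $\mathcal K'$. Put $B(z)=\prod_{k\in\mathcal K'}(z-z_k)/(z+z_k)$, and let $B_k$ be this product without its $k$th factor. Apply the residue theorem to
$$\frac{F(z)}{B(z)}\cdot\frac{2Z}{z^2-Z^2}$$
on $\{\operatorname{Re}z>s\}$ and let $s\downarrow0$. On the boundary line $|B|\to1$ uniformly, and $\int_{\mathbb R}2Z(y^2+Z^2)^{-1}dy=2\pi$. Since $B'(z_k)=B_k(z_k)/(2z_k)$, we obtain
$$\frac{|F(Z)|}{B(Z)}\le4+\sum_{k\in\mathcal K'}\frac{4\epsilon z_k}{(Z-z_k)\,|B_k(z_k)|}.$$
By Lemma 1, $Z-z_k\ge L^{-2}/2$, $|B_k(z_k)|\ge L^{-K}e^{-L}$ and $\sum z_k\le5L$. So the right side is at most $4+40\epsilon L^{K+3}e^L$. As $\mathcal K'$ increases to $\mathcal K$, $B(Z)$ tends to $b(h)$. Part 2 of Lemma 1 now gives (10). ∎

**Proof of the upper bound in Theorem 1.** Let $C\in\mathcal B_\delta$ have $C(0)\ge n$. Doob's inequality gives $\mathbb E\sup_{t\le0}|S_t-C(t)|\le2\sqrt{C(0)}$. By (11), the random variable $\epsilon=\sup_{t\le0}|\widehat C(t)-C(t)|/C(0)$ then satisfies $\mathbb E\epsilon\le5n^{-1/2}$. Both suprema are over integers.

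With $K$ as in (10), take $L=\min\{\bar L,\ L_0-K\log(2+L_0)\}$. Note that $\bar L>2$. If $L<2$, then $L_0$ and $\mathcal I$ are bounded by an absolute constant, and the claim follows from $\ell\le1$. Otherwise $L^Ke^L\le\sqrt n$, and (10) gives
$$\mathbb E\,\ell\big(\widehat C(h),C(h)\big)\le6\,(2+\mathcal I)^Ke^{-I(L)}.$$
By (12), $I(L)\ge\mathcal I-K\log(2+\mathcal I)$, which proves the upper bound. The two middle inequalities of Theorem 1 follow from $\mathcal V_{\beta,\gamma}\subset\mathcal C_\delta\subset\mathcal B_\delta$. ∎

## Appendix D Proof of Proposition 3 and the lower bound

Apply Lemma 1 with $L=\min\{\bar L,\ L_0+A\log(2+L_0)\}$, where $A$ is a sufficiently large absolute constant. Then $2\le L\lesssim L_*$, and either $L=\bar L$ or $L^Ke^{-L}\le n^{-1/2}$. Together with (12), this gives a set $\mathcal K$ with
$$\sum_{k\in\mathcal K}e^{-\delta k}\lesssim L_*,\qquad b(h)\ge(2+\mathcal I)^{-K}e^{-\mathcal I}, \tag{17}$$
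$$|b(t)|+\delta^{-1}|b(t)-b(t-1)|\le n^{-1/2}\qquad\text{for integers }t\le0. \tag{18}$$
We keep this $\mathcal K$ for the rest of the article.

**Lemma 2.** *Let $\zeta=\lambda e^{\delta t}$ with $\lambda>0$. Suppose $\varphi_0$ and $W$ vanish at $0$ and satisfy $|W'|\lesssim1\lesssim\varphi_0'$ on $(0,\lambda]$. Define*
$$C_0(t)=M\varphi_0(\zeta),\qquad C_1(t)=C_0(t)+\epsilon MW(\zeta)b(t),$$
*where $M$ is chosen so that $C_0(0)=2n$. If $\epsilon$ is below an absolute constant, then $n<C_1(0)<3n$ and the two laws of the data have total variation distance less than $0.01$. These conclusions persist for all sufficiently late terms of two sequences of epidemic curves converging pointwise to $C_0$ and $C_1$ on $(-\infty,0]$.*

**Proof.** Over the day ending at an integer $t\le0$, the variable $\zeta$ increases by an amount comparable to $\delta\zeta$. So $\Delta_t^0\gtrsim M\delta\zeta$, and (18) gives
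$$|\Delta_t^1-\Delta_t^0|\lesssim\epsilon M\delta\zeta n^{-1/2}\lesssim\epsilon n^{-1/2}\Delta_t^0.$$
Summing over $t$ bounds $C_1(0)$. The Kullback–Leibler divergence is at most $\sum_t(\Delta_t^1-\Delta_t^0)^2/\Delta_t^0\lesssim\epsilon^2$, so Pinsker's inequality applies.

For the last claim, the total variation distance between two products of Poisson laws is at most the $\ell^1$ distance between their means. Pointwise convergence of curves gives convergence of each $\Delta_t$ and of the sum $C(0)$. By Scheffé's lemma, the means converge in $\ell^1$. ∎

**Proof of Proposition 3.** Put $\zeta=e^{\delta(t-h)}$, $\zeta_k=e^{-\delta(k+h)}$ and
$$B(\zeta)=\prod_{k\in\mathcal K}\frac{\zeta-\zeta_k}{\zeta+\zeta_k},\qquad\psi(\zeta)=\Big(\frac\zeta{1+\zeta}\Big)^9B(\zeta),\qquad\eta=\frac1{100\,(1+\sum_{k\in\mathcal K}\zeta_k)},\qquad\epsilon=c\,\eta^6 .$$
Here $c>0$ is a small absolute constant, and the implicit constants below do not depend on it. We have $B(\zeta)=b(t)$. By (9) and (17), $\eta\gtrsim(2+\mathcal I)^{-1}$.

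We will construct Bernstein functions $g_0,g_1$ with derivative $1$ at $0$, and solutions $y_0,y_1$ of
$$\frac{dy}{dt}=\beta g(y)-\gamma y \tag{19}$$
for $g=g_0$ and $g=g_1$, such that $g_1(y_1)-g_0(y_0)=\epsilon\psi(\zeta)$ exactly. Step 6 converts these into outbreaks of (6).

*Step 1: the baseline.* On the slit plane $\mathbb C\setminus(-\infty,0]$ define
$$\omega(y)=\frac y{(1+\sqrt y)^2},\qquad P_0(y)=y\big(1-\eta\,\omega(y)\big),\qquad\rho(y)=\frac{|y|}{1+|y|}.$$
Since $\operatorname{Re}\sqrt y>0$, we have $|\omega|\le\rho$. Differentiating the identity $\int_0^\infty\sqrt s\,(s+a)^{-1}(s+y)^{-1}ds=\pi/(\sqrt a+\sqrt y)$ at $a=1$ gives
$$P_0(y)=y-\frac{2\eta}\pi\int_0^\infty\frac{y^2}{y+s}\,\frac{\sqrt s\,ds}{(1+s)^2}.$$
Hence $P_0'(0+)=1$, $P_0'(\infty)=1-\eta$, and $-P_0''$ is the Laplace transform of the integrable function
$$f_0(x)=\frac{2\eta}\pi x^2\int_0^\infty\frac{s^{5/2}e^{-sx}}{(1+s)^2}\,ds\ \gtrsim\ \eta\min\{x^{1/2},x^{-3/2}\}. \tag{20}$$
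The lower bound comes from the range $1/x\le s\le2/x$. In particular, $P_0$ is a Bernstein function.

Define
$$H(y)=ye^{\alpha(y)},\qquad\alpha(y)=\int_0^y\frac{\eta\,\omega(u)}{1-\eta\,\omega(u)}\,\frac{du}u,$$
so that $H'/H=1/P_0$. Integrating along a ray gives $|\alpha(y)|\le2\eta\log(1+|y|)$. Integrating along the arc from $|y|$ to $y$ gives $|\operatorname{Im}\alpha(y)|\le2\pi\eta\rho(y)$. It follows that $|H(y)|\ge\rho(y)$ and that $H$ maps
$$\Omega=\{y\ne0:|\arg y|<\tfrac\pi2+4\eta\rho(y)\}\quad\text{into}\quad\Omega'=\{\zeta\ne0:|\arg\zeta|<\tfrac\pi2+11\eta\min(1,|\zeta|)\}.$$
On $(0,\infty)$ the function $H$ is an increasing bijection. Its inverse $y_0(\zeta)$ satisfies $\zeta y_0'=P_0(y_0)$.

*Step 2: the perturbation.* We have $|B|\le1$ when $\operatorname{Re}\zeta\ge0$. If $\zeta\in\Omega'$ and $\operatorname{Re}\zeta<0$, then $|\operatorname{Re}\zeta|\le11\eta|\zeta|^2$ and $(\operatorname{Im}\zeta)^2\ge|\zeta|^2/2$. Therefore
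$$\Big|\frac{\zeta-\zeta_k}{\zeta+\zeta_k}\Big|^2=1+\frac{4\zeta_k|\operatorname{Re}\zeta|}{|\zeta+\zeta_k|^2}\le1+88\eta\zeta_k.$$
So $|B|\le e$ on $\Omega'$, and $|\psi(\zeta)|\lesssim|\zeta|^p$ there for both $p=9$ and $p=1/4$.

On the simply connected domain $\Omega'$ set
$$\chi(\zeta)=\frac\beta\delta\,\zeta^{-\gamma/\delta}\int_0^\zeta u^{\gamma/\delta-1}\psi(u)\,du,\qquad\text{so that}\qquad\gamma\chi+\delta\zeta\chi'=\beta\psi. \tag{21}$$
Integrate along $u=s|\zeta|e^{\mathrm is\arg\zeta}$, $0<s\le1$. This path stays in $\Omega'$ and has $|du/u|\le5\,ds/s$. For both values of $p$ we get
$$|\chi(\zeta)|\lesssim\frac{\gamma/\delta+1}{\gamma/\delta+p}\,|\zeta|^p\lesssim|\zeta|^p.$$
Thus $q=\chi\circ H$ is holomorphic on $\Omega$, is real on $(0,\infty)$, and satisfies
$$|q(y)|\lesssim m(y),\qquad m(y)=\min\{|y|^9,|y|^{1/2}\}.$$

*Step 3: the perturbed dynamics.* Fix $w$ with $\operatorname{Re}w>0$, and let $r=r(w)=\eta|w|\rho(w)$. The disc $|y-w|\le3r$ lies in $\Omega$, and $m(w)\lesssim r/\eta$. For small $c$ we therefore have $|\epsilon q|\le r/4$ on this disc. By Cauchy's estimate, on $|y-w|\le2r$ we have
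$$|\epsilon q'|\le\tfrac14,\qquad|\epsilon q'|\lesssim\epsilon\,m(w)/r,\qquad|P_0'|\lesssim|w|/r .$$
For $|\tilde w-w|<r/2$, the map $y\mapsto\tilde w-\epsilon q(y)$ is a contraction of the disc $|y-w|\le r$. Its fixed point $X(\tilde w)$ is holomorphic in $\tilde w$, and $|X(\tilde w)-\tilde w|\lesssim\epsilon\,m(w)$. By uniqueness, the germs of these local inverses at their centers define one holomorphic function $X$ on the right half-plane. It is real on $(0,\infty)$, and $X(y+\epsilon q(y))=y$ for $y>0$.

Define
$$P_1=\big(1+\epsilon q'(X)\big)P_0(X),\qquad E=P_1-P_0.$$
Using the local inverse, $E$ extends to the disc $|\tilde w-w|<r/2$, where $|E|\lesssim\epsilon\,m(w)|w|/r$. Cauchy's estimate gives, for $0\le j\le4$,
$$|E^{(j)}(w)|\lesssim\frac{\epsilon\,m(w)|w|}{r^{j+1}}\lesssim c\eta\times\begin{cases}|w|^{8-2j},&|w|\le1,\\|w|^{1/2-j},&|w|\ge1.\end{cases} \tag{22}$$

*Step 4: positivity.* By (22), $E''$, $E'''$ and $E''''$ are all $O(c\eta(1+|w|)^{-3/2})$ on the right half-plane. So $-E''$ is the Laplace transform of the real function
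$$f(x)=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=s}e^{xw}E''(w)\,dw,$$
which does not depend on $s>0$. Letting $s\to\infty$ shows that $f(0)=0$. Subtracting $f(0)$ and letting $s\downarrow0$ gives
$$|f(x)|\lesssim c\eta\int_0^\infty\min\{2,xu\}\,u^{-3/2}du\lesssim c\eta\,x^{1/2}.$$
Two integrations by parts give $|f(x)|\lesssim c\eta\,x^{-2}$. For small $c$, (20) now implies $|f|\le f_0/2$.

By (22), $E(0+)=E'(0+)=E'(\infty)=0$. Hence
$$P_1'(y)=1-\eta+\int_0^\infty e^{-xy}\,\frac{f_0(x)+f(x)}x\,dx,$$
and $P_1$ is a Bernstein function with $P_1'(0+)=1$.

*Step 5: the two curves.* Put $y_1=y_0+\epsilon q(y_0)=y_0+\epsilon\chi$. By the definition of $P_1$, we have $\zeta y_1'=P_1(y_1)$. For $e\in\{0,1\}$ let
$$g_e(y)=\frac{\gamma y+\delta P_e(y)}\beta,\qquad\varphi_e(\zeta)=g_e\big(y_e(\zeta)\big)=\frac{\gamma y_e+\delta\zeta y_e'}\beta .$$
Each $g_e$ is a Bernstein function with $g_e'(0+)=1$. Each $y_e$ solves (19), and $y_e\sim\zeta$ as $\zeta\to0$. By (21), $\varphi_1-\varphi_0=\epsilon\psi$.

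For $\zeta\le1$ we have $2^{-2\eta}\zeta\le y_0\le\zeta$. Hence $\varphi_0(\zeta)\le\zeta$ and $\varphi_0'=g_0'(y_0)P_0(y_0)/\zeta\ge1/2$. Lemma 2 therefore applies to $C_e=M\varphi_e(\zeta)$, with $W(\zeta)=(\zeta/(1+\zeta))^9$. Day $h$ corresponds to $\zeta=1$, so (17) gives
$$\ell\big(C_0(h),C_1(h)\big)\gtrsim\epsilon\,b(h)\ge(2+\mathcal I)^{-K}e^{-\mathcal I}. \tag{23}$$

*Step 6: finitely many groups.* The function $g_e'$ is the Laplace transform of a probability measure on $[0,\infty)$. This measure has a finite mean and an atom at $0$. Approximate it weakly, with bounded means, by finitely supported probability measures having masses $p_j$ at points $a_j>0$. For such an approximation put
$$g(y)=\sum_j\frac{p_j}{a_j}(1-e^{-a_jy}),\qquad N_j=\frac{Mp_j}{a_j},\qquad x_j=\frac{Na_j}M .$$
Let $y$ solve (19) with $y\sim\zeta$ as $t\to-\infty$. Direct substitution shows that $s_j=e^{-a_jy}$ and $i=\frac M{\beta N}\frac{dy}{dt}$ solve (6), with $\sum_jw_jx_j=1$ and $C=Mg(y)$.

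The atom at $0$ can be moved to any sufficiently small positive point, and doing so lets $N$ take any sufficiently large value. We can thus give the two approximating models the same $N$. They then have the same seed size.

It remains to check convergence. With $P(u)=(\beta g(u)-\gamma u)/\delta$, the solution $y$ is determined by
$$\log y+\int_0^y\Big(\frac1{P(u)}-\frac1u\Big)du=\log\zeta .$$
Along the approximating sequence, $P'\to P_e'$ locally uniformly on $[0,\infty)$. Also $0\le u-P(u)=O(u^2)$ uniformly along the sequence, because the means are bounded. Dominated convergence gives $y\to y_e$, and hence $C\to C_e$, pointwise. By Lemma 2 and (23), sufficiently late approximations have all the required properties. ∎

**Proof of the lower bound in Theorem 1.** Since $\ell$ is a metric, every forecast satisfies
$$\ell\big(\widehat C(h),C_0(h)\big)+\ell\big(\widehat C(h),C_1(h)\big)\ge\ell\big(C_0(h),C_1(h)\big).$$
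Integrate this against the minimum of the two laws of the data in Proposition 3, which has mass at least $0.99$. One of the two risks is then at least $0.49\,\ell(C_0(h),C_1(h))$. ∎

## Appendix E Proof of Theorem 2

Use the set $\mathcal K$ from (17) and (18), but now put $\zeta=e^{\delta t}/L_*$ and $\zeta_k=e^{-\delta k}/L_*$. Then $\Sigma=\sum_{k\in\mathcal K}\zeta_k\lesssim1$, and day $0$ corresponds to $\lambda=1/L_*<3$. Define $B$ from these $\zeta_k$ as in Appendix D, and set
$$W(\zeta)=\frac{\zeta^4}{(1+\zeta)^3},\qquad\psi=WB .$$

On the right half-plane the product rule gives
$$|B|\le1,\qquad|B'|\le2\Sigma|\zeta|^{-2},\qquad|B''|\le4\Sigma|\zeta|^{-3}+4\Sigma^2|\zeta|^{-4}.$$
So $\psi$, $\psi'$ and $\psi''$ are $O(1)$ there for $|\zeta|\le4(1+\Sigma)$. On the exterior region $|\zeta|\ge2(1+\Sigma)$, the function $\psi(\zeta)/\zeta$ is holomorphic, is $O(1)$, and tends to $1$ at infinity. Its Laurent expansion provides a constant $\kappa=O(1)$ such that $R(\zeta)=\psi(\zeta)-\zeta-\kappa$ satisfies
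$$|R|+|R'|+|R''|\lesssim(1+|\zeta|)^{-1},\qquad\operatorname{Re}\zeta>0 .$$

By the Paley–Wiener theorem, $R$ is the Laplace transform of a real function $f$ with $\int_0^\infty(1+x^4)f^2\,dx\lesssim1$. The Cauchy–Schwarz inequality gives $\int_0^\infty(1+x)|f|\,dx\lesssim1$. Since $\psi(0+)=0$,
$$\psi(\zeta)=\zeta-\int_0^\infty(1-e^{-x\zeta})f(x)\,dx .$$

Let $\epsilon\le1$ be a positive absolute constant small enough for Lemma 2, and define
$$\varphi_0(\zeta)=1-e^{-\zeta}+\int_0^\infty(1-e^{-x\zeta})|f(x)|\,dx,\qquad\varphi_1=\varphi_0+\epsilon\psi .$$
Both are Bernstein functions. They satisfy $\varphi_0(\zeta)\asymp\min\{1,\zeta\}$ and $\varphi_1(\zeta)\ge\epsilon\zeta$, and $\varphi_0'\ge e^{-3}$ on $(0,\lambda]$.

Lemma 2 applies with $M=2n/\varphi_0(\lambda)\asymp nL_*$. The resulting curves are indistinguishable, and
$$C_0(h)\lesssim nL_*=ne^{\delta h_*},\qquad C_1(h)\ge\epsilon Me^{\delta h}/L_*\gtrsim ne^{\delta h}.$$
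By Proposition 1(b) and the last part of Lemma 2, the same conclusions hold for sufficiently close approximations by multigroup SIR outbreaks. ∎
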